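# A Few Unlabeled Records Can Improve the Least Squares Treatment Decision for Every Patient in Normal Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a correctly specified normal linear model, unlabeled records carry no likelihood information about the treatment effect. We show that they can nevertheless improve the least squares treatment decision in finite samples, for every patient with a nonzero effect and at every parameter value. The covariate distribution is unknown and is only required to dominate a known positive continuous function, which may be arbitrarily small. With $p$ covariates and $n\ge 50p$ labeled records, two unlabeled records suffice if the main effect is known and $p\ge3$. If the main effect is an unknown affine function, four suffice for any $p\ge1$, provided their treatments are recorded or the propensity score is known. With no unlabeled records and an unknown propensity score, no such improvement exists. The gain from the general construction is very small. For normal covariates with known distribution, known main effect and known error variance, we give an explicit rule that improves every patient's decision once $n$ is large, with a gain that does not vanish when $p$ is proportional to $n$.

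## 1 Introduction

An individualized treatment rule uses a patient's covariates to choose between treatments. A standard way to learn one is to fit a linear model for the treatment contrast and treat when the fitted contrast is positive. This is the one-stage form of Q-learning, and it is the usual benchmark in work on optimal treatment regimes (see Murphy 2003; Robins 2004; Zhao et al. 2012).

Electronic medical record (EMR) databases contain many patients whose outcomes are missing. Gunn, Lu and Song (2022) proposed imputing the contrast for these unlabeled patients and fitting a linear rule to the imputed values. They studied the asymptotic distribution of the coefficients, and their simulations showed a higher rate of correct decisions than a supervised rule. Related methods include those of Chakrabortty and Cai (2018) and Azriel et al. (2022) for regression, and Peng, Zhou and Lu (2026) for treatment regimes.

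A clinician would want a guarantee about the decision itself: can unlabeled records make the right treatment more likely for every patient, whatever the truth is? First-order theory offers no reason to think so. In a correct normal linear model the covariates are ancillary, and least squares is efficient even when their distribution is known.

The closest earlier result is the ancillarity paradox of Brown (1990), which builds on James and Stein (1961) and Baranchik (1973). When enough regressors are normal with known mean, the least squares intercept is inadmissible under squared error. Spiess (2017) obtained an unbiased improvement for an exogenous treatment with normal controls, and Wang (1999) extended the paradox to estimated confidence. These results use a normal design, and a smaller squared error does not imply a smaller probability of a sign error. In testing, Portnoy and Stein (1971) gave an example in which a best invariant test is inadmissible in three dimensions. In treatment choice, Hirano and Porter (2009) proved asymptotic optimality of plug-in rules, and Ishihara and Kurisu (2024) lowered maximum regret by shrinkage on a restricted parameter space.

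We answer the question positively in normal linear models with a nonparametric covariate distribution. The method uses the fact that, given the pooled records, the choice of which ones lack outcomes is uniformly random. Signed weights over the possible choices cancel the unknown distribution exactly and cancel the variation in the standard error to high order. What remains is a Stein effect. To our knowledge, this is the first improvement of the least squares decision that holds for every patient and every parameter value.

Section 2 gives the framework. Section 3 shows that labeled data alone permit no improvement. Section 4 contains the main theorem and results on the necessity of its conditions. Section 5 studies how large the gain can be, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2 Optimal Treatment Decision with Partially Labeled Data

Let $X$ take values in an open set $\mathcal X\subseteq\mathbb R^p$, and put $\tilde X=(1,X')'$. Let $A\in\{0,1\}$ be the treatment and $Y$ the outcome, with larger outcomes preferred. Under consistency, no unmeasured confounding and positivity, a patient with covariates $x$ should be treated when the contrast
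$$\theta(x)=E(Y\mid X=x,A=1)-E(Y\mid X=x,A=0)$$
is positive. We assume the following.

**(C1)** $Y=\mu(X)+(A-\tfrac12)\beta'\tilde X+\epsilon$, where $\epsilon$ is independent of $(X,A)$ and is centered normal with unknown positive variance.

Thus $\theta(x)=\beta'\tilde x$. We consider two models for the main effect $\mu$.

* *Model I: $\mu$ is known.* Use the transformed response $R=2(2A-1)\{Y-\mu(X)\}$, and set $V=X$, $z(V)=\tilde X$ and $c=\tilde x$. Here $A$ is independent of $R$ given $X$, so the propensity score plays no role.
* *Model II: $\mu$ is an unknown affine function.* Set $R=Y$, $V=(X,A)$, $z(V)=(A\tilde X',(1-A)\tilde X')'$ and $c=(\tilde x',-\tilde x')'$.

In both cases
$$R=b'z(V)+\sigma\varepsilon,\qquad \theta(x)=c'b,\tag{1}$$
where $\varepsilon\sim N(0,1)$ is independent of $V$, and $b\in\mathbb R^d$ and $\sigma>0$ are unknown. The dimension $d$ is $p+1$ in Model I and $2p+2$ in Model II.

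**(C2)** We observe independent labeled records $(R_i,V_i)$, $i\le n$, and unlabeled records $V_{n+1},\dots,V_{n+N}$. All the $V_i$ have the same law $P$.

**(C3)** $P$ belongs to the class $\mathcal P$ of all laws satisfying $P(dv)\ge f_0(v)\,dv$. Here $f_0$ is a known positive continuous function with $\int f_0<1$, and $dv$ is Lebesgue measure, on each arm in Model II.

Condition (C2) says that outcomes are missing completely at random. In (C3), $\int f_0$ may be as small as we like and the rest of $P$ is arbitrary. On a bounded domain, (C3) holds with a constant $f_0$ whenever the covariate density and both treatment probabilities have known positive lower bounds. No smoothness is required.

In Model II an unlabeled record includes its treatment. If only its covariates are available but the propensity score is known, the treatment can be simulated.

A *rule* $\delta$ is a measurable function of the data and of $x$ that gives the probability of treating patient $x$. For $\theta(x)\ne0$, let $\mathrm{PCD}(\delta,x)$ be the probability of a correct decision, averaged over the data. The expected value of the rule is, up to a constant,
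$$\mathrm{Val}(\delta)=E\{\theta(X_0)\delta(X_0)\},$$
where $X_0$ is a new patient.

## 3 Treatment Decision Using Labeled Data Only

Let $S=\sum_{i\le n}z(V_i)z(V_i)'$, with $n\ge d$, and let $\hat b$ be the least squares estimator. For a fixed patient write $\theta=\theta(x)$ and
$$\tau=(c'S^{-1}c)^{-1/2},\qquad \rho=\tau^2S^{-1}c,\qquad T=\tau c'\hat b .$$
Given the design, $T\sim N(\theta\tau,\sigma^2)$. The least squares rule is $\delta_{LS}=I(T>0)$, with $\delta_{LS}=1/2$ if $S$ is singular.

Since $c'\rho=1$, the parameter $b-\theta\rho$ has zero contrast. For $\sigma=1$, the conditional densities of the responses satisfy
$$p_b/p_{b-\theta\rho}=\exp(\theta\tau T-\theta^2\tau^2/2).\tag{2}$$

**Theorem 1.** *Assume (C1)–(C3) in either model, with $N=0$, and fix $x$. Suppose that $\mathrm{PCD}(\delta,x)\ge\mathrm{PCD}(\delta_{LS},x)$ for all $P\in\mathcal P$, all $\sigma$ and all $b$ with $\theta(x)\ne0$. Then $\delta=\delta_{LS}$ at $x$ for almost all data.*

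So a supervised rule that differs from least squares with positive probability under a continuous law must harm the patient under some law in the model.

## 4 Semi-Supervised Improvement of the Treatment Decision

### 4.1 The Semi-Supervised Rule

Suppose $d\ge4$, and let $\Pi$ be a $3\times d$ matrix that maps $c^\perp$ onto $\mathbb R^3$. Put
$$\xi=\Pi b,\qquad \nu=-\Pi\rho,\qquad \Gamma=\Pi(S^{-1}-\rho\rho'/\tau^2)\Pi'.$$
We scale $\Pi$ so that $\Gamma\le I_3$ on the designs where the decision will be modified. Let $e_1,\dots,e_5$ be five orthonormal coordinates of the residual vector, and define
$$U=\Pi(\hat b-\rho c'\hat b)+(I_3-\Gamma)^{1/2}(e_1,e_2,e_3)',\qquad Q=(T^2+e_4^2+e_5^2)^{1/2}.$$
Given the design, $U\sim N_3(\xi+\theta\nu,\sigma^2I_3)$, independently of $(T,Q)$.

The rule uses levels $\ell=\ell_0,2\ell_0,4\ell_0,\dots$. Each level has a scale $\eta$, which is a small negative power of $\ell$, and an event $E_\ell$. On $E_\ell$ the pooled records contain clusters with diameter of order $\eta$, and each cluster holds one unlabeled record. Let $\omega$ list which member of each cluster is unlabeled. Given the pooled records, $\omega$ is uniform, whatever $P$ is.

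Write $\mathrm{av}$ for the average over $\omega$. We construct bounded weights $\alpha_\omega\in\mathbb R^3$ such that
$$\mathrm{av}(\alpha_\omega\tau_\omega^j)=0\quad(0\le j<J),\qquad \mathrm{av}(\alpha_\omega\nu_\omega')=\eta I_3,\tag{3}$$
where $J$ is of order $n^2$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Set
$$g_\ell(u)=\ell^{1/2}(\ell^2+|u|^2)^{-5/4}\chi(|u|/\ell^2)\,u .$$
The semi-supervised rule is
$$\delta_{SS}=I\{T/Q+\eta^2\alpha_\omega'g_\ell(U/Q)>0\}\quad\text{on }E_\ell,\tag{4}$$
and it equals $\delta_{LS}$ outside these events. Appendix B specifies $E_\ell$, $\eta$ and $\alpha_\omega$.

**Theorem 2.** *Assume (C1)–(C3) and $n\ge50p$. Suppose that either*

*(i) Model I holds, $p\ge3$ and $N\ge2$; or*

*(ii) Model II holds, $p\ge1$ and $N\ge4$.*

*Then there is a rule $\delta_{SS}$, depending only on the model and on $(n,p,f_0)$, such that*
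$$\mathrm{PCD}(\delta_{SS},x)>\mathrm{PCD}(\delta_{LS},x)$$
*for every $x\in\mathcal X$, every $P\in\mathcal P$, every $\sigma>0$ and every $b$ with $\theta(x)\neq0$. In particular, $\mathrm{Val}(\delta_{SS})>\mathrm{Val}(\delta_{LS})$ whenever $\beta\ne0$ and $E|X|<\infty$.*

The two parts of (3) have different roles. The second produces the divergence of $g_\ell$, which is positive inside the cutoff, as in Stein's argument. The first suppresses a term of uncontrolled sign, which arises because different choices of the unlabeled records give different standard errors.

Tight clusters make this term small, but they are rare. With two unlabeled records there are order $n^2$ choices of $\omega$, so the unwanted term can be reduced to $\eta^{J}$. The probability of the clusters is roughly $\eta^{np}$, which is far larger. This surplus allows each level's losses to be paid for by higher levels, uniformly over $\mathcal P$.

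### 4.2 Necessity of the Conditions

Neither the dimension condition in (i) nor the presence of a continuous part in $P$ can simply be dropped, even when $P$ is known.

**Theorem 3.** *Assume (C1)–(C2). Fix $P$ and $\sigma$, let $N$ be arbitrary, and allow $\delta$ to depend on $P$ and $\sigma$.*

*(a) In Model I with $p\le2$, suppose $P$ has a density, $E|X|^2<\infty$ and $E|S^{-1}\tilde X_0|^2<\infty$. If $\mathrm{Val}(\delta)\ge\mathrm{Val}(\delta_{LS})$ for all $\beta$, then $\delta=\delta_{LS}$ almost surely.*

*(b) In either model, suppose $P$ has finite support and $\delta=\delta_{LS}$ when $S$ is singular. If $\mathrm{PCD}(\delta,x)\ge\mathrm{PCD}(\delta_{LS},x)$ for all $b$ with $\theta(x)\ne0$, then $\delta=\delta_{LS}$ at $x$ almost surely.*

The moment conditions in (a) hold if $n\ge p+5$ and the density is bounded by a multiple of a normal density, because the corresponding inverse Wishart matrix then has finite second moments.

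## 5 Size of the Improvement

The events $E_\ell$ are extremely rare, so (4) is not a practical method. We now show that the gain can be substantial in the idealized case where the unlabeled data have determined the covariate distribution.

Consider Model I with $X\sim N(0,I_p)$ and $\sigma=1$, both known. Write $\beta=(\beta_0,\beta_1')'$, $m=p-1$ and $k=n-p$. Let $\mathbf X_c$ and $\mathbf R_c$ be the centered labeled covariates and responses, with means $\bar X$ and $\bar R$. Put $u=(x-\bar X)/|x-\bar X|$, and let $\mathbf H$ project onto the column space of $\mathbf X_c(I-uu')$. Define
$$\mathbf a=\mathbf X_cu,\qquad \mathbf y=\mathbf R_c+\frac{\bar R\,\mathbf a}{|x-\bar X|},\qquad r=\mathbf H\mathbf a,\qquad U_1=\mathbf H\mathbf y,$$
$$\tau_1=|\mathbf a-r|,\qquad T_1=\frac{(\mathbf a-r)'\mathbf y}{\tau_1},\qquad \gamma=\frac{m\tau_1}{\max(k,\tau_1^2)},\qquad t=\frac{\gamma\,r'U_1}{m/4+|U_1|^2}.$$
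The statistic $T_1$ is a positive multiple of the fitted contrast, so $\delta_{LS}=I(T_1>0)$. Let $[t]$ denote $t$ truncated to $[-\log n,\log n]$, and set
$$\delta_{JS}=I(T_1+[t]>0).$$
The correction applies James–Stein shrinkage to the nuisance fit, an idea used for estimation by Brown (1990) and Spiess (2017).

**Theorem 4.** *In this setting there is an absolute constant $n_0$ such that, if $n\ge n_0$ and $20\le p\le n-(\log n)^3$, then $\mathrm{PCD}(\delta_{JS},x)>\mathrm{PCD}(\delta_{LS},x)$ for all $x$ and $\beta$ with $\theta(x)\ne0$.*

*Suppose further that $p/n\to\kappa\in(0,1)$, $|x|^2/p\to1$, $\beta_0$ is bounded, $|\beta_1|^2\to B_0<\infty$ and $\theta(x)\to\theta_0\ne0$. Then the two probabilities converge to $\Phi\{|\theta_0|(e/\kappa)^{1/2}\}$, with $e$ equal to*
$$e_{LS}=1-\kappa,\qquad e_{JS}=\frac{(1-\kappa+w_0\kappa)^2}{1-\kappa+w_0^2(\kappa+B_0)}>e_{LS},\qquad\text{where } w_0=\frac{\kappa}{5\kappa/4+B_0}.$$

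One may read $ne$ as an effective labeled sample size. When $B_0=0$, $e_{JS}\ge80/81$ for every $\kappa$, so the relative efficiency is unbounded as $\kappa\to1$. When $\kappa=B_0=0.9$ and $\theta_0=1$, the limiting probability of a correct decision rises from $0.63$ to $0.78$.

## 6 Discussion

Semi-supervised gains in linear regression are usually attributed to misspecification. Theorems 1 and 2 identify another source: the exchangeability of labeled and unlabeled records can improve every patient's decision in a model that is exactly correct.

The guarantee averages over the covariate sample and does not hold conditionally on it. The improved rules are not linear in $x$, and the proofs use normal errors with constant variance.

Two cases remain open. One is $N=1$, where there are too few choices of $\omega$ for our argument. The other is Model II with an unknown propensity score and no treatment information on the unlabeled records. It would also be useful to find a rule that combines the generality of Theorem 2 with gains of the size in Theorem 4.

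## Appendix A: Proof of Theorem 1

We use the classical method of similar tests (Lehmann and Romano 2005, Chapter 4). Take $\sigma=1$. Averaging over permutations of the records, we may assume that $\delta$ is symmetric. This loses nothing, because $\delta_{LS}$ is symmetric and almost everywhere zero or one.

By continuity in $b$, $E(\delta-\delta_{LS})=0$ whenever $c'b=0$ and $P\in\mathcal P$. Fix such a $b$, and let $D=E(\delta-\delta_{LS}\mid V_1,\dots,V_n)$. Let $P_0$ have density proportional to $f_0$, and let $H$ be any law with a density. The polynomial
$$t\mapsto\int D\,d\{(1-t)P_0+tH\}^n$$
vanishes for small $t\ge0$, and hence at $t=1$.

Now take $H$ proportional to $\sum_{i\le n}t_iH_i$ and extract the coefficient of $t_1\cdots t_n$. This gives $\int D\,dH_1\cdots dH_n=0$ for all laws $H_i$ with densities, so $D=0$ almost everywhere. By continuity and separability, one null set serves for all $b$ with $c'b=0$.

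Fix $b$ with $\theta>0$. By (2), for almost every design,
$$E_b(\delta_{LS}-\delta\mid V_{1:n})=e^{-\theta^2\tau^2/2}\,E_{b-\theta\rho}\{(\delta_{LS}-\delta)(e^{\theta\tau T}-1)\mid V_{1:n}\}.$$
The integrand is nonnegative, and it is positive where the rules differ and $T\ne0$. By assumption the left side has nonpositive mean under $P_0$. Hence the rules agree almost everywhere. ∎

## Appendix B: Proof of Theorem 2

Translate the covariates so that $x=0$. Let $j$ be the least positive integer such that the ball of radius $2^{-j}$ about $x$ lies in $\mathcal X$ and $f_0\ge2^{-j}$ on it. We work inside this ball. The construction depends on $x$ only through the translation and $j$, so the rule is jointly measurable.

Constants $C$ may change from line to line. They do not depend on $P$, $b$, $\sigma$, $\ell$ or $\ell_0$, and $\ell_0$ is chosen large at the end.

**Step 1: a base design.** Let $q=2$ in Model I and $q=4$ in Model II. Only the first $q$ unlabeled records are used. Put
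$$K=1+\lfloor(n-4p-2)/2\rfloor,\qquad K_1=K_2=K,\qquad K_3=K_4=p+1.$$
The base design has $K_i-1$ labeled records at each of $q$ distinct sites $v_i$. The remaining labeled records, at least $2p+2$ of them, lie at further distinct points called anchors, chosen so that $S$ is nonsingular. In Model II, sites 1 and 2 are treated and sites 3 and 4 are controls.

Let $D_i$ be the $4\times p$ derivative of $(\tau,\nu)$ with respect to the covariates of one labeled record at site $i$. We claim that the design can be chosen so that
$$(D_1,\dots,D_q)\text{ has rank }4,\quad\text{and the first rows of }D_1,D_2\text{ are nonzero}.\tag{5}$$

Consider Model I. Write $M=S^{-1}c=(M_0,M_1')'$ and $h(v)=M'\tilde v$. The quantities $h(v_1)$, $h(v_2)$ and $h(v_1)-h(v_2)$ are nonzero affine functions of the patient's position. A small translation of the design therefore makes all three nonzero. In particular, $M_1\ne0$.

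Moving a record at $v$ in the direction $o\in\mathbb R^p$ gives
$$\dot M=-S^{-1}\{(o'M_1)\tilde v+h(v)(0,o')'\},\qquad c'\dot M=-2h(v)\,o'M_1.$$
The second identity shows that the first rows of $D_1$ and $D_2$ are nonzero.

Suppose $k=(k_0,k_1')'$ is orthogonal to the expression in braces, for both sites and all $o$. Then $(k'\tilde v_i)M_1+h(v_i)k_1=0$. Thus $k_1=\lambda M_1$ for some $\lambda$, and $k'\tilde v_i=-\lambda h(v_i)$. Subtracting the equations for the two sites gives $2\lambda\{h(v_1)-h(v_2)\}=0$, and hence $k=0$. So the vectors $\dot M$ span $\mathbb R^d$.

In Model II, $S$ is block diagonal and the same argument applies to each arm. In both models, $M\mapsto(\tau,\rho)$ is a diffeomorphism from $\{c'M>0\}$ onto $(0,\infty)\times\{c'\rho=1\}$. Since $\Pi$ maps $c^\perp$ onto $\mathbb R^3$, (5) follows.

**Step 2: events and weights.** Choose distinct offsets $o_{ia}\in\mathbb R^p$, $1\le a\le K_i$, that affinely span $\mathbb R^p$ for each $i$. By (5) we can also arrange that the first coordinates of $D_1o_{1a}$ and $D_2o_{2a}$ are $a$ and $Ka$. Points on a moment curve, in suitable coordinates, will do. Put
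$$J=(K-1)^2+2,\qquad \eta=\ell^{-2/(J-2)}.$$

Let $\tau_*$ be the value of $\tau$ at the base design. By (5), we can move site 1 by $o(1)$ to obtain a design with $\tau$ equal to
$$\tau_\ell=\tau_*+1/\log\ell.$$
Denote its sites by $v_i(\ell)$ and its value of $\nu$ by $\nu_\ell$.

Place balls of radius $\eta/\log\ell$ around the anchors and around the points $v_i(\ell)+\eta o_{ia}$, within the appropriate arms. These are $n+q$ disjoint balls. Let $E_\ell$ be the event that each ball contains exactly one record and that, for each $i$, the $i$th unlabeled record lies in one of the balls at site $i$. Call the index of that ball $\omega_i$. By exchangeability, $\omega$ is uniform given $E_\ell$ and the unordered records.

Define $(s_\omega,y_\omega)=(\tau_\omega-\tau_\ell,\ \nu_\omega-\nu_\ell)/\eta$. Uniformly on $E_\ell$, as $\ell\to\infty$,
$$(s_\omega,y_\omega)\to\sum_iD_i\sum_{a\ne\omega_i}o_{ia}=\text{constant}-\sum_iD_io_{i\omega_i}.\tag{6}$$
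In particular, $|\tau_\omega-\tau_\ell|\le C\eta$. Consecutive values of $\tau_\ell$ differ by order $(\log\ell)^{-2}$, so the events $E_\ell$ are disjoint.

Consider the matrix with rows $(1,s_\omega,\dots,s_\omega^{J-1},y_\omega')$. We show that its limit has full column rank. Suppose that in the limit $\lambda'y_\omega=F(s_\omega)$ for all $\omega$, where $F$ is a polynomial of degree less than $J$.

Fix all coordinates of $\omega$ except the first two. Then $F(s_\omega)=F_1(\omega_1+K\omega_2)$ for a polynomial $F_1$ of the same degree. By (6), this is a function of $\omega_1$ plus a function of $\omega_2$. Therefore
$$F_1(t+K+1)-F_1(t+K)-F_1(t+1)+F_1(t)$$
vanishes at the $(K-1)^2$ distinct points $t=a+Ka'$, $1\le a,a'<K$. Its degree is at most $J-3<(K-1)^2$, so it is identically zero. This forces $F$ to be affine, say with slope $\lambda_0$.

Since the offsets affinely span, $(-\lambda_0,\lambda')D_i=0$ for every $i$. By (5), $\lambda_0=0$ and $\lambda=0$, and then $F=0$. This proves full rank.

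Consequently the equations $\mathrm{av}(\alpha_\omega s_\omega^j)=0$ for $0\le j<J$ and $\mathrm{av}(\alpha_\omega y_\omega')=I_3$ have a minimum norm solution. It is a measurable function of the unordered records and satisfies $|\alpha_\omega|\le C$. These equations are equivalent to (3).

Finally, (C3) gives $\Pr(E_\ell)\ge C^{-1}(\eta/\log\ell)^{p(n+q)}$. Since $n\ge50p$, we have $K-1\ge0.43n$ and $p(n+q)+3\le1.14pn$. Hence
$$\eta^3\Pr(E_\ell)\ge\frac{\ell^{-\gamma_0}}{C(\log\ell)^{C}},\qquad \gamma_0=\frac{2\{p(n+q)+3\}}{(K-1)^2}<0.247.\tag{7}$$

**Step 3: the averaged vector field.** Put $w_\ell(u)=\ell^{1/2}(\ell+|u|)^{-5/2}$. We omit the subscript $\ell$ on $g$ and $w$ in Steps 3 and 4. Direct calculation gives
$$|g|\le C\min(\ell^{-1},\ell^2w),\qquad |g|^2+\|\nabla g\|+\|\nabla^2g\|\le Cw,$$
and $\operatorname{div}g\ge(3-\tfrac52)w$ on $|u|\le\ell^2$.

Let $Z\sim N_3(0,I)$ and $Q_0\sim\chi_3$ be independent, and define $G(\zeta)=E\,g\{(\zeta+Z)/Q_0\}$. We have
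$$w\{(\zeta+Z)/Q_0\}\le w(\zeta)\{(1+|Z|)(1+Q_0)\}^{5/2}.\tag{8}$$
Since $EQ_0^{-2}<\infty$, differentiation under the expectation yields
$$|G|\le C\ell^2w,\qquad \|\nabla G\|+\|\nabla^2G\|\le Cw.\tag{9}$$
There is also a constant $\epsilon_0>0$ such that, for all large $\ell$,
$$\operatorname{div}G(\zeta)\ge C^{-1}w(\zeta)\qquad\text{if }|\zeta|\le2\epsilon_0\ell^2.\tag{10}$$
Indeed, the event $\{1\le Q_0\le2,\ |Z|\le1\}$ contributes at least a fixed multiple of $w(\zeta)$. The integrand can be negative only on $\{Q_0<2\epsilon_0+|Z|/\ell^2\}$. By (8) and dominated convergence, this event contributes an arbitrarily small multiple of $w(\zeta)$ when $\epsilon_0$ is small and $\ell$ is large.

**Step 4: the effect of one level.** Both rules are invariant under rescaling the responses, and both reverse their decisions when the responses change sign. We may therefore take $\sigma=1$ and $\theta>0$. Write $\psi(\tau)=e^{-\theta^2\tau^2/2}$.

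Let $\Delta_\ell$ be the increase in the probability of treatment, given $E_\ell$ and the unordered records. When $T$ has mean zero, $T/Q$ is uniform on $[-1,1]$ and independent of $Q\sim\chi_3$. Changing the mean of $T$ to $\theta\tau_\omega$ therefore gives
$$\Delta_\ell=\frac12\,\mathrm{av}\left\{\psi(\tau_\omega)\,E\int_0^{t_\omega}e^{-\theta\tau_\omega Q_0y}\,dy\right\},\qquad t_\omega=\eta^2\alpha_\omega'g\Big(\frac{\xi+\theta\nu_\omega+Z}{Q_0}\Big).$$
Here $|t_\omega|\le\eta<1$.

Let $\mathcal E_\ell=(1+\theta)^Ce^{C\eta\theta^2}$. Note that $w\le C(1+\theta)^{5/2}w(\xi)$ within distance $C\theta$ of $\xi$. For $\lambda\ge0$,
$$\Big|\int_0^te^{-\lambda y}dy-t\Big|\le\lambda t^2e^{\lambda|t|}.$$
Combining this with $|g|^2\le Cw$, (8) and $C\eta\theta Q_0\le Q_0^2/4+C^2\eta^2\theta^2$, we obtain
$$2\Delta_\ell=\eta^2\,\mathrm{av}\{\psi(\tau_\omega)\alpha_\omega'G(\xi+\theta\nu_\omega)\}+O\{\eta^4\theta\,\mathcal E_\ell\,\psi(\tau_\ell)w(\xi)\}.$$

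Put $\zeta=\xi+\theta\nu_\ell$. By (9),
$$G(\xi+\theta\nu_\omega)=G(\zeta)+\theta\eta\nabla G(\zeta)y_\omega+O\{\eta^2\theta\,\mathcal E_\ell\, w(\xi)\}.$$
For the first term, expand $\psi$ around $\tau_\ell$ to degree $J-1$. The weights annihilate the Taylor polynomial, so
$$|\mathrm{av}\{\psi(\tau_\omega)\alpha_\omega\}|\le C\eta^J\theta\,\mathcal E_\ell\,\psi(\tau_\ell).$$
Also $|G|\le C\ell^2w$ and $\eta^J\ell^2=\eta^2$. For the second term, use $\psi(\tau_\omega)=\psi(\tau_\ell)\{1+O(\eta\mathcal E_\ell)\}$ and $\mathrm{av}(\alpha_\omega y_\omega')=I_3$. Together these give
$$2\Delta_\ell=\eta^3\theta\,\psi(\tau_\ell)\big[\operatorname{div}G(\zeta)+O\{\eta\,\mathcal E_\ell\, w(\xi)\}\big].\tag{11}$$

Call a level *good* if $\theta\le(\log\ell)^2$ and $|\xi|\le\epsilon_0\ell^2$, and *bad* otherwise. At good levels, $\eta\mathcal E_\ell\to0$ uniformly as $\ell\to\infty$, and $w(\zeta)$ is comparable to $w(\xi)$. Thus (9)–(11) imply
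$$\Delta_\ell\ge C^{-1}\eta^3\theta\,\psi(\tau_\ell)w_\ell(\xi)\quad\text{at good levels},\tag{12}$$
$$|\Delta_\ell|\le C\theta\,\mathcal E_\ell\,\psi(\tau_\ell)w_\ell(\xi)\quad\text{at all levels}.\tag{13}$$

**Step 5: summing the levels.** The total gain in PCD is $\sum_\ell E(\Delta_\ell;E_\ell)$. Let $L$ be the smallest level with $L\ge\max(|\xi|,e^{2\sqrt\theta})$. This level is good. By (7) and (12), it contributes at least
$$C^{-1}\theta\,\psi(\tau_L)\,L^{-2-\gamma_0}(\log L)^{-C}.\tag{14}$$
The other good levels contribute nonnegative amounts.

Every bad level satisfies $\ell\le C\sqrt L$, and so $\tau_\ell-\tau_L\ge1/(3\log\ell)$. Since $\eta\log\ell\to0$, it follows that
$$\mathcal E_\ell\,\psi(\tau_\ell)\le C(\log L)^C\exp\{-\theta^2/(C\log L)\}\,\psi(\tau_L).$$
If a bad level exists, then $L>\ell_0$, and the minimality of $L$ leaves two cases.

* If $L<2|\xi|$, then $\sum_{\text{bad}}w_\ell(\xi)\le CL^{1/4}L^{-5/2}=CL^{-9/4}$.
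* If $L<2e^{2\sqrt\theta}$, the exponential factor is at most $\exp\{-(\log L)^3/C\}\le L^{-9/4}$, while $\sum_\ell w_\ell(\xi)\le1$.

By (13) and $\Pr(E_\ell)\le1$, the bad levels lose at most
$$C\theta\,\psi(\tau_L)\,L^{-9/4}(\log L)^C$$
in total. Since $\gamma_0<1/4$ and $L\ge\ell_0$, this is smaller than (14) once $\ell_0$ is large. The choice of $\ell_0$ does not involve $P$, $b$ or $\sigma$.

This proves the inequality for PCD. Multiplying it by $|\theta(x)|$ and integrating over $x$ gives the inequality for the value. ∎

## Appendix C: Proof of Theorem 3

Take $\sigma=1$.

**(a)** We use the method of Blyth (1951), with priors of small Dirichlet energy as in Brown (1971). Average $\delta$ over the unlabeled records, and put $D=|\delta-\delta_{LS}|$. Then $\delta_{LS}-\delta=D\operatorname{sgn}T$.

Let $h\ge0$ be a compactly supported Lipschitz function of the slopes $\beta_1\in\mathbb R^p$, and integrate values against $h^2\,d\beta$. The integrated regret of $\delta_{LS}$ is $\|h\|_2^2E(\tau^{-2})/2$. It is finite, which justifies the rearrangements below.

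Given the design and $X_0$, the linear involution $\beta^\dagger=\beta-2\theta\rho$ preserves Lebesgue measure and reverses $\theta$. By (2), $p_{\beta^\dagger}/p_\beta=e^{-2\theta\tau T}$. Write $h^\dagger=h(\beta_1^\dagger)$ and
$$I_h=\operatorname{sgn}(T)\,\{h^2p_\beta-(h^\dagger)^2p_{\beta^\dagger}\}.$$
The hypothesis implies
$$E\int_{\theta>0}\theta\int D\,I_h\,d\mathbf R\,d\beta\le0,\tag{15}$$
where $E$ is over the design and $X_0$.

Suppose $h>h^\dagger$. Then $I_h<0$ only when $-\log(h/h^\dagger)<\theta\tau T<0$, and there $|I_h|\le\{h^2-(h^\dagger)^2\}p_\beta$. Under $p_\beta$, this interval has probability at most $(1-h^\dagger/h)\phi(\theta\tau)/(\theta\tau)$. Therefore the negative part $I_h^-$ satisfies
$$\theta\int I_h^-\,d\mathbf R\le2\tau^{-1}\phi(\theta\tau)(h-h^\dagger)^2.$$
The case $h<h^\dagger$ is symmetric.

Use $(\theta,\beta_1)$ as coordinates. Since $\int(h-h^\dagger)^2d\beta_1\le4\theta^2|\rho|^2\|\nabla h\|_2^2$, the negative part of (15) is at most
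$$4\|\nabla h\|_2^2\,E|S^{-1}\tilde X_0|^2.$$

For $p\le2$ there are functions $h_j\to1$ with $\|\nabla h_j\|_2\to0$, for example $h_j=\min\{1,(2-\log|\beta_1|/\log j)_+\}$. By (15) the positive parts also tend to zero. Fatou's lemma then gives $D\,|p_\beta-p_{\beta^\dagger}|=0$ almost everywhere, so $D=0$.

**(b)** This is a tail argument of the kind used by Birnbaum (1955) and Stein (1956). There are finitely many configurations of $(V_1,\dots,V_{n+N})$. Among those on which the rules differ with positive probability, choose one with the smallest $\tau$.

By symmetry, suppose that on this configuration they differ on a nonnull subset of $\{T>t_0\}$, where $t_0>0$. Take $b=\theta\rho$, with $\rho$ from the same configuration, and let $\theta\to\infty$. By (2), the additional errors have probability at least $C^{-1}e^{\theta\tau t_0-\theta^2\tau^2/2}$. The errors removed, over all configurations, have probability at most $\Phi(-\theta\tau)\le e^{-\theta^2\tau^2/2}$. This contradicts the hypothesis for large $\theta$. ∎

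## Appendix D: Proof of Theorem 4

We drop the subscripts on $\tau_1,T_1,U_1$. In this appendix, constants $C$ are absolute.

Condition on $\bar X$, $\bar R$ and $\mathbf X_c(I-uu')$. Put $\xi=\mathbf X_c(I-uu')\beta_1$ and $\vartheta=\{\theta(x)+\bar\varepsilon\}/|x-\bar X|$. In orthonormal coordinates, $(\tau,T)$ is independent of $(r,U)$, and
$$\tau\sim\chi_k,\qquad T\mid\tau\sim N(\vartheta\tau,1),\qquad r\sim N_m(0,I),\qquad U\mid r\sim N_m(\xi+\vartheta r,I).$$

The increase in the probability of treatment is an odd function of $\vartheta$. It suffices to show that it is positive for $\vartheta>0$. Indeed, $\bar\varepsilon$ is normal and independent of the covariates, and convolution with a centered normal density preserves oddness together with positivity on the positive half-line.

Fix $\vartheta>0$, and write
$$s^2=1+\vartheta^2,\quad a=\vartheta\tau,\quad W=U/s,\quad Z=W-\xi/s,\quad D=s^2+|\xi|^2,\quad B=\vartheta s^{-k-1}/D.$$
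Then $Z\sim N_m(0,I)$, and $r'U\mid U\sim N(\vartheta Z'W,|W|^2)$.

We have $|t|\le n|r|/|U|$. Also $E|U|^{-4}\le C/D^2$, as one sees by projecting onto five coordinates that include the direction of $\xi$. The Cauchy–Schwarz inequality gives
$$E\{t^2(1+|r||Z|)\mid\tau\}\le n^C/D.\tag{16}$$

**Step 1: the untruncated rule when $a^2\le1.4k$.** Condition on $\tau$, and define $\varphi\in[0,\pi/2)$ by $\tan\varphi=\gamma|W|/(m/4+s^2|W|^2)$. Then
$$\Pr(T+t\le0\mid\tau,W)=\Phi(-a\cos\varphi-\vartheta\sin\varphi\;Z'W/|W|).$$
Put $\lambda=\vartheta\phi(a)/\Phi(-a)$, so that $\vartheta/2\le\lambda\le\vartheta(a+1)$. Let $y=\lambda\sin\varphi/|W|$, which is a decreasing function of $|W|$. Log-concavity of $\Phi$ gives
$$\frac{\Pr(T+t\le0\mid\tau)}{\Phi(-a)}\le E\exp\{-yZ'W+\lambda\tau(1-\cos\varphi)\}.\tag{17}$$

We change variables by $F(W)=(1+y)W$. Put $v=(m/4)/(m/4+s^2|W|^2)$. For large $k$,
$$y\le4va(a+1)/k\le6v.$$
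The radial derivative of $F$ is
$$1-y(1-2v)\cos^2\varphi\ \ge\ \max(1/4,\,1-y)\ \ge\ (1+y)^{-4}.$$
Thus $F$ is a bijection, and its Jacobian satisfies $J_F\ge(1+y)^{m-5}$.

The right side of (17) equals $\int\phi_m\{F(W)-\xi/s\}\,e^{\Lambda}\,dW$, where $\phi_m$ is the standard normal density and
$$\Lambda=\tfrac12\lambda^2\sin^2\varphi+\lambda\tau(1-\cos\varphi)\le\tfrac12\lambda(\lambda+\tau)\sin\varphi\tan\varphi=\frac{\gamma(\lambda+\tau)}{2s^2}\,y(1-v).$$
Now $\lambda+\tau\le s^2(\tau+\tfrac12)$, and $\gamma(\tau+\tfrac12)\le1.02m$ for large $k$. Moreover $y\le(1+y/2)\log(1+y)$ and $(1+3v)(1-v)\le4/3$. Hence $\Lambda\le0.68\,m\log(1+y)$.

For $m\ge19$, this gives $e^\Lambda\le J_F/(1+y)$. Since $y(W)\ge y\{F(W)\}$, the right side of (17) is at most $E(1+y)^{-1}\le1-Ey/7$. By Jensen's inequality, the conditional gain is therefore at least
$$\Phi(-a)\,Ey/7\ge n^{-C}\Phi(-a)\lambda\gamma/D.$$

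Integrate this bound over $k/2\le s^2\tau^2\le k$. On that range $a^2\le k$, $\lambda\gamma\ge n^{-C}\vartheta/s$ and $\Phi(-a)\ge n^{-C}e^{-a^2/2}$. Also
$$E(e^{-a^2/2};\,k/2\le s^2\tau^2\le k)=s^{-k}\Pr(k/2\le\chi_k^2\le k)\ge s^{-k}/4.$$
So the untruncated rule gains at least $n^{-C}B$ on $\{a^2\le1.4k\}$.

**Step 2: the cost of truncation.** Put $M=\log n$. Truncation withholds treatment on $\{T<-M,\ T+t>0\}$. It adds treatment on the image of this event under $(T,r)\mapsto(-T,-r)$. That map multiplies the density by $\exp[-2\vartheta\{\tau T+r'(U-\xi)\}]$.

On the first event, $T<0$ and $t>1$. The conditional cost given $\tau$ is therefore at most
$$\Phi(-a-M)\,E\{t^2\min(1,\,2\vartheta s|r||Z|)\mid\tau\}.$$
The minimum is at most $C(\vartheta/s)(1+|r||Z|)$. By (16) and $Ee^{-a^2/2}=s^{-k}$, the total cost is at most $n^Ce^{-M^2/2}B$.

**Step 3: the range $a^2>1.4k$.** Gaussian integration by parts gives
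$$E(t\mid\tau)=\vartheta\gamma\,E\operatorname{div}\{W/(m/4+s^2|W|^2)\}\ge0,$$
and so $E([t]\mid\tau)\ge-E(t^2\mid\tau)$. For large $n$, $M\le a/100$ on this range. Taylor's theorem and (16) bound the conditional increase in the error probability by
$$2a\,\phi(a-M)\,E(t^2\mid\tau)\le n^Ca\,e^{-0.49a^2}/D.$$
We have $e^{-0.115a^2}\le e^{-0.161k}$ here, and
$$E(ae^{-3a^2/8})\le\vartheta\sqrt k\,(4/3)^{(k+1)/2}s^{-k-1}.$$
The total loss on this range is therefore at most $n^Ce^{-k/100}B$.

Combining the three steps, the gain is at least
$$B\{n^{-C}-n^Ce^{-(\log n)^2/2}-n^Ce^{-k/100}\}.$$
This is positive for large $n$, because $k\ge(\log n)^3$.

**Step 4: the limits.** Under the stated asymptotics, in probability,
$$\sqrt p\,\vartheta\to\theta_0,\qquad \tau^2/k\to1,\qquad |U|^2/n\to\kappa+B_0,\qquad Z'W/n\to\kappa.$$
Also $t=O_p(1)$, so truncation has no limiting effect. The conditional normal laws above show that $\tau(T+t)/\sqrt n$ converges in distribution to
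$$N\big\{\theta_0(1-\kappa+w_0\kappa)/\sqrt\kappa,\ \ 1-\kappa+w_0^2(\kappa+B_0)\big\}.$$
Setting $w_0=0$ gives the limit for least squares. Finally, $0<w_0(\kappa+B_0)\le\kappa$ implies $e_{JS}>1-\kappa$. ∎
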